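# Finite Sample Stability of Maximum Volume Clustering: Sharp Conditions for a Unique Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-label *maximum volume clustering* (MVC) minimizes $\gamma h^\top Qh-2\|h\|_1$ over the unit sphere. The *equivalent minima theorem* of Niu, Dai, Shang and Sugiyama (2013) asserts that, under two asymmetry conditions on $Q$, all local minima induce one partition. In this paper, we show that this assertion is false, and we replace it with sharp results that have a stronger conclusion and need neither condition. Firstly, one inequality at one stationary point certifies that this point is, up to sign, the only local minimum. In particular, it suffices that a local minimum satisfies $\gamma(\lambda_2-\lambda_1)\min_i|h_i|\ge2$, where $\lambda_1\le\lambda_2$ are the two smallest eigenvalues of $Q$. The constants are optimal. Secondly, for two-component Gaussian mixtures in any dimension, we find the exact asymptotic value of $\gamma$ at which inequivalent local minima disappear, at every signal strength above the exact recovery threshold. Thirdly, we characterize the equivalence of global minima for all but finitely many $\gamma$ in an explicit range.

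**Keywords:** discriminative clustering, large volume principle, finite sample stability, non-convex optimization, exact recovery

## 1. Introduction

Many clustering models lead to non-convex problems that are solved by local methods, so it matters whether different local minima give the same clusters. *Maximum volume clustering* (Niu et al., 2011, 2013), which builds on the large volume principle of El-Yaniv et al. (2008), was proposed with a guarantee of this kind. Theorem 13 of Niu et al. (2013) states that all minima of soft-label MVC induce the same partition if the data are *SI-asymmetric* and *anisotropic*. To the best of our knowledge, that theorem has been neither corrected nor strengthened since.

However, it places no restriction on the regularization parameter $\gamma$, and no such statement can hold. We show that for every input matrix and all small $\gamma$, *every* partition is induced by a local minimum. The statement also fails for global minima. A valid theory must say how large $\gamma$ has to be, and we establish three results:

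- A *unique minimum theorem* for arbitrary input matrices. Its condition can be checked by one eigenvalue computation, and its two constants, $\sqrt3$ and $2$, are optimal. It gives uniqueness of the soft response vector up to sign, and hence of the partition.
- A *sharp stability threshold* for Gaussian mixtures. Above it, the only local minima give the true partition. Below it, inequivalent local minima exist.
- A characterization of globally optimal partitions. For all but finitely many $\gamma$ in an explicit range, it removes anisotropy and relaxes SI-asymmetry to a necessary and sufficient condition.

Section 2 reviews the model. Section 3 gives the deterministic theory, and Section 4 treats Gaussian mixtures. Related works are discussed in Section 5, and Section 6 concludes. The proofs are in the appendices.

## 2. Soft-Label Maximum Volume Clustering

Let $n\ge2$, and let $Q\in\mathbb R^{n\times n}$ be a symmetric positive-definite matrix built from samples $x_1,\dots,x_n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-one vector. Given $\gamma>0$, soft-label MVC solves

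$$\min_{\|h\|=1}F(h),\qquad F(h):=\gamma h^\top Qh-2\|h\|_1,\tag{1}$$

and partitions the samples by $\operatorname{sign}(h)$. This is optimization (4) of Niu et al. (2013). All minima below are taken on the unit sphere.

For a sign vector $y\in\{-1,+1\}^n$, put $F_y(h):=\gamma h^\top Qh-2y^\top h$, so that $F=\min_yF_y$. If a unit vector $h$ satisfies $(\gamma Q-\eta I)h=y$, then for every unit vector $g$,

$$F_y(g)-F_y(h)=(g-h)^\top(\gamma Q-\eta I)(g-h).\tag{2}$$

In particular, $h$ is the unique minimizer of $F_y$ if $\eta<\gamma\lambda_1$.

## 3. Finite Sample Stability

In this section, $Q$ is an arbitrary fixed input matrix.

### 3.1 Definitions

**Definition 1 (Equivalence)** *Two vectors $h,g$ without zero entries are equivalent if $\operatorname{sign}(h)=\pm\operatorname{sign}(g)$.*

**Definition 2 (Niu et al., 2013)** *The data are anisotropic if $Q$ has distinct eigenvalues. They are SI-asymmetric if $y^\top Qy\ne y'^\top Qy'$ for all sign vectors with $y'\ne\pm y$.*

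The second condition restates their Equation (20), since $y^\top Qy-y'^\top Qy'=(y+y')^\top Q(y-y')$.

**Definition 3 (Margin and Local Gap)** *A unit vector $h$ is stationary if it has no zero entry and $\gamma Qh-\operatorname{sign}(h)$ is a multiple of $h$. Its margin and local gap are*

$$\mu(h):=\min_i|h_i|,\qquad \kappa(h):=\gamma\Big(\min_{u\perp h,\ \|u\|=1}u^\top Qu-h^\top Qh\Big).$$

**Definition 4 (Cospectrality)** *Two sign vectors are cospectral if their projections onto each eigenspace of $Q$ have equal norms.*

### 3.2 Theoretical Results

The results of this subsection are proved in Appendix A. We begin with the optimality conditions.

**Lemma 5** *Every local minimum $h$ of (1) is stationary, and every unit vector $u\perp h$ satisfies*

$$\gamma(u^\top Qu-h^\top Qh)+\|h\|_1\ge0.\tag{3}$$

**Proposition 6**

1. *If $\gamma(\lambda_n-\lambda_1)<2$, then every sign vector is the sign of a local minimum of (1).*
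2. *The following matrix is positive definite, SI-asymmetric and anisotropic, yet it has inequivalent global minima for some $\gamma>0$:*

$$Q=\begin{pmatrix}9&10&20\\10&14&30\\20&30&101\end{pmatrix}.$$

Thus the equivalent minima theorem fails for both local and global minima. Part 1 covers the main setting of Niu et al. (2013), where $\gamma=10^{-2}$ and $Q$ is a shifted normalized Laplacian of nonnegative similarities. It concerns problem (1) and does not contradict their experiments, which use a balance constraint and a spectral initialization.

Our main theorem is the following.

**Theorem 7 (Unique Minimum Theorem)** *Let $h$ be a stationary point such that*

$$\kappa(h)\mu(h)\ \ge\ \max\big\{\sqrt3,\ 2-\mu(h)\|h\|_1\big\}.\tag{4}$$

*Then $h$ and $-h$ are the only local minima of (1). In particular, they are globally optimal.*

Condition (4) can be tested on the output of any solver. It also follows from simpler spectral conditions, the second of which involves only the input.

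**Corollary 8** *Let $\delta=\gamma(\lambda_2-\lambda_1)$, and let $v$ be a unit eigenvector for $\lambda_1$.*

1. *If a local minimum $h$ satisfies $\delta\mu(h)\ge2$, then $\pm h$ are the only local minima.*
2. *If $\delta\min_i|v_i|\ge2+\sqrt{n-\|v\|_1^2}$, then there are exactly two local minima, with signs $\pm\operatorname{sign}(v)$.*

Hence stability holds beyond an explicit value of $\gamma$ whenever $\lambda_1$ is simple and $v$ has no zero entry. The other eigenvalues may coincide, and the exponentially many conditions of SI-asymmetry are not needed.

**Proposition 9 (Optimality of the Constants)** *For each $\varepsilon>0$ and each item below, there is an instance of (1) that has inequivalent local minima, one of which satisfies that item:*

1. $\kappa(h)\mu(h)\ge\max\{\sqrt3-\varepsilon,\ 2-\mu(h)\|h\|_1\}$;
2. $\kappa(h)\mu(h)\ge\max\{\sqrt3,\ 2-\varepsilon\}$ *and* $\delta\mu(h)\ge2-\varepsilon$.

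So neither constant in (4) can be lowered, nor can the constant in part 1 of Corollary 8.

For small $\gamma$, only global minima can be stable. Let $\Gamma=(0,\infty)$ if no sign vector is orthogonal to the eigenspace of $\lambda_1$. Otherwise, let $\Gamma=(0,\sqrt n/(\lambda_n-\lambda_1))$.

**Theorem 10** *For every $\gamma>0$, the signs of the global minima of (1) form a union of cospectrality classes. For all but finitely many $\gamma\in\Gamma$, they form exactly one class. For those $\gamma$, all global minima are equivalent if and only if this class has two elements, and SI-asymmetry alone is sufficient.*

The exceptional values cannot be dropped, since $\Gamma=(0,\infty)$ for the matrix in Proposition 6.

## 4. Stability Threshold for Gaussian Mixtures

In this section, we locate the onset of stability for a standard data model. Let

$$x_i=z_ia+\xi_i\in\mathbb R^d,\qquad i=1,\dots,n,$$

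where $z\in\{-1,+1\}^n$ is the true partition and the $\xi_i$ are independent standard Gaussian vectors. The dimension $d$, the mean $a\ne0$ and $z$ are deterministic and may depend on $n$. Let $X$ have rows $x_i^\top$, and take the linear-kernel specification $Q=\varepsilon I-XX^\top$. The choice of $\varepsilon>\|X\|^2$ does not affect the minima. Define

$$R_n:=\frac{\|a\|^4}{\|a\|^2+d/n}.$$

Ndaoud (2022) proved that $R_n\sim2\ln n$ is the minimax threshold for recovering $\pm z$ exactly by any method.

**Theorem 11** *Assume that $\sqrt{2\ln n/R_n}\to\tau\in[0,1)$. Fix $b>0$, and let*

$$\gamma=\frac b{\sqrt n\,\|a\|^2},\qquad b^*:=\max\Big\{\sqrt3,\ \frac1{1-\tau}\Big\}.$$

*The following hold with probability tending to one.*

1. *If $b>b^*$, then (1) has exactly two local minima, with signs $\pm z$.*
2. *If $b<b^*$, then (1) has inequivalent local minima.*

The proof is in Appendix B. The two terms of $b^*$ reflect different obstacles. When $b<1/(1-\tau)$, some local minimum mislabels exactly one sample. When $b<\sqrt3$, some local minimum mislabels a positive fraction of the samples, however weak the noise is.

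## 5. Related Works

In this section, we compare our results with the closest analyses of other models.

### 5.1 Optimization on the Sphere

Minimizing one $F_y$ is a trust-region subproblem. Identity (2) is standard there (Moré and Sorensen, 1983), and non-global local minima were studied by Martínez (1994). Problem (1) is the lower envelope of $2^n$ such problems.

Zhang et al. (2019) analyze a quadratic form plus a quartic penalty on the sphere. They obtain $2^n$ local minima when the penalty dominates, and a strict-saddle property when either term dominates. Part 1 of Proposition 6 is the analogue of their count. Their smooth analysis does not cover the $\ell_1$ term.

### 5.2 Low-Rank Relaxations

For Burer–Monteiro factorizations, Ling (2023) showed that the local geometry at one solution can exclude all spurious minima. Rakoto Endor and Waldspurger (2024) found the sharp condition by combining first- and second-order conditions through a dual certificate. Theorem 7 follows this philosophy for a different, non-smooth problem. Its certificates are quadratic majorants, a classical device in moment problems (Karlin and Studden, 1966).

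McRae et al. (2024) and McRae (2025) obtain benign landscapes near and at exact recovery thresholds, using a vector of dimension at least two for each sample. MVC uses one scalar for each sample.

### 5.3 Gaussian Mixtures

Efficient exact recovery in the model of Section 4 is already known (Ndaoud, 2022). Rotational invariance, which we use to control individual entries, was applied to spectral clustering by Löffler et al. (2021). What Theorem 11 adds is the exact threshold in $\gamma$ for *all* local minima of MVC to be correct.

## 6. Conclusions

We showed that the stability of soft-label MVC does not follow from asymmetry of the data. It does follow from a condition on the margin and the local gap, with optimal constants, and for Gaussian mixtures it has an exact threshold.

Some questions remain. Condition (4) need not be necessary for an individual matrix, and Theorem 11 leaves out $b=b^*$. We have also not analyzed balance constraints or the convergence of particular solvers.

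## Appendix A. Proofs of Theoretical Results in Section 3.2

### A.1 Proof of Lemma 5

If $h_i=0$, the curve $h(t)=h\cos t+e_i\sin t$ satisfies

$$F(h(t))+F(h(-t))-2F(h)=-4|t|+O(t^2),$$

so $h$ is not a local minimum. Hence $F=F_{\operatorname{sign}(h)}$ near any local minimum $h$. The first and second derivatives along $h\cos t+u\sin t$ give stationarity and (3). ■

### A.2 Proof of Proposition 6

For part 1, fix $y$, and let $h$ minimize $F$ over the unit vectors with $y_ih_i\ge0$ for all $i$. Suppose that $h_i=0$. Then

$$|(Qh)_i|=\Big|e_i^\top\Big(Q-\frac{\lambda_1+\lambda_n}2I\Big)h\Big|\le\frac{\lambda_n-\lambda_1}2.$$

The right derivative of $F$ along $h\cos t+y_ie_i\sin t$ is therefore $2\gamma y_i(Qh)_i-2<0$, a contradiction. So $h$ lies in the open orthant and is a local minimum of (1).

For part 2, the characteristic polynomial of $Q-I$ is $\lambda(\lambda^2-121\lambda+804)$, and its kernel is spanned by $(10,-10,1)^\top$. Thus $Q$ is positive definite and anisotropic. The values of $y^\top Qy$ at $(1,1,1)$, $(1,1,-1)$, $(1,-1,1)$ and $(1,-1,-1)$ are $244$, $44$, $84$ and $124$, so it is SI-asymmetric.

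As $\gamma\to0$, we have $\min F_y=-2\sqrt3+\gamma y^\top Qy/3+o(\gamma)$, so $(1,1,-1)$ is optimal. As $\gamma\to\infty$, global minima approach the first eigenspace, so $(1,-1,1)$ is optimal. For each of the four partitions, the set of $\gamma$ at which it is optimal is closed in $(0,\infty)$. These sets cover $(0,\infty)$ and at least two are nonempty. By connectedness, two of them intersect. ■

### A.3 Proof of Theorem 7

We assume that there is a local minimum $g\ne\pm h$, and reach a contradiction in four steps. Since a global minimum exists and $F$ is even, this proves the theorem.

**Step 1.** By changing signs of coordinates, assume that all $h_i>0$. By replacing $g$ with $-g$, assume that $c:=h^\top g\in[0,1)$. Put

$$\sigma=\sqrt{1-c^2},\qquad u=\frac{g-ch}\sigma,\qquad k=\gamma(u^\top Qu-h^\top Qh),\qquad\beta=\gamma u^\top Qh.$$

Stationarity of $h$ gives $\beta=\mathbf 1^\top u$. Write $\mu=\mu(h)$, $\ell=\mu\|h\|_1$ and $K=k\mu$. Since $k\ge\kappa(h)$,

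$$K\ge\max\{\sqrt3,\ 2-\ell\}.\tag{5}$$

On the circle $h\cos t+u\sin t$, the quadratic term of $F$ is a constant plus $k\sin^2t+\beta\sin2t$. The circle passes through $g$ with velocity $(cg-h)/\sigma$. By Lemma 5, $g$ has no zero entry, and the first- and second-order conditions at $g$ are

$$kc\sigma^2=(1-2c^2)\sigma\beta+\operatorname{sign}(g)^\top(cg-h),\qquad k(1-2c^2)\le\|g\|_1-4c\sigma\beta.$$

Draw an index $i$ with probability $h_i^2$, and define the random variables $s=g_i/h_i\ne0$ and $\Lambda=\mu/h_i\in(0,1]$. Then

$$\mathbb Es=c,\qquad\mathbb Es^2=1,\qquad\mathbb E\Lambda=\ell,\qquad\mathbb E[\Lambda(s-c)]=\mu\sigma\beta.$$

Multiplying the two conditions by $\mu$ gives

$$Kc\sigma^2=\mathbb E[\Lambda f_1(s)],\qquad f_1(s):=(1-2c^2)(s-c)-\operatorname{sign}(s)(1-cs),\tag{6}$$

$$K(1-2c^2)\le\mathbb E[\Lambda f_2(s)],\qquad f_2(s):=|s|-4c(s-c).\tag{7}$$

We will bound these functions by quadratics, whose expectations are known. For $c>0$, let

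$$p(s):=(1-2c^2)(s-c)-(1-cs)+2(1-cs)^2.$$

Since $\mathbb E(1-cs)=\mathbb E(1-cs)^2=\sigma^2$, we have $\mathbb Ep=\sigma^2$. Moreover,

$$p(s)-f_1(s)=\begin{cases}2(1-cs)^2,&s>0,\\2c|s|(1+c|s|),&s<0.\end{cases}\tag{8}$$

This difference is positive unless $s=1/c$. The event $s\ne1/c$ has positive probability, because $\mathbb Es^2=1$. In the variable $\zeta=1-cs$,

$$p=2\zeta^2-\frac{(1-c)(1+2c)}c\,\zeta+\frac{\sigma^2(1-2c^2)}c.\tag{9}$$

**Step 2.** Suppose that $c^2\le1/6$. Let $q(s)=\frac34s^2+\frac13-4c(s-c)$. Then $q\ge f_2$, and $q\ge0$ because its discriminant is $4c^2-1<0$. By (7),

$$\tfrac23K\le K(1-2c^2)\le\mathbb Eq=\tfrac{13}{12}.$$

Hence $K\le13/8<\sqrt3$, contradicting (5).

**Step 3.** Suppose that $1/6\le c^2\le1/3$. Let $\alpha=5c/\sigma^2$ and

$$q(s)=\alpha p(s)+s-4c(s-c),\qquad\text{so that }\mathbb Eq=6c.$$

Since $\alpha c\ge1$, Equation (8) gives $q\ge\alpha f_1+f_2$, strictly unless $s=1/c$.

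We check that $q\ge0$. By (9), $q=2\alpha\zeta^2-(B/c)\zeta+C/c$, where

$$B=\frac{1+2c+6c^2}{1+c},\qquad C=1+c-6c^3\ge1-c.$$

On the present range, $1/c+6c$ is increasing and at most $3\sqrt3$, while $1+c>1.4$. Therefore

$$\frac{B^2}{c^2}\le\frac{(2+3\sqrt3)^2}{(1+c)^2}<\frac{52}{(1+c)^2}<\frac{40}{1+c}\le\frac{8\alpha C}c,$$

so the discriminant is negative.

Adding $\alpha$ times (6) to (7) now yields

$$K(1+3c^2)<\mathbb E[\Lambda q]\le6c\le\sqrt3\,(1+3c^2),$$

which contradicts (5).

**Step 4.** Suppose that $1/3\le c^2<1$. Put $w=1/c\in(1,\sqrt3]$ and $\vartheta=(w-1)/(\sqrt3-1)\in(0,1]$. Minimizing (9) over $\zeta\in\mathbb R$ gives

$$-\frac{\min p}{c\sigma^2}=1-(w-1)\left[w+1-\frac{w(w+2)^2}{8(w+1)}\right].$$

Since $(w+2)^2/(w+1)\le w+7/2$, the bracket is at least

$$1+\frac{w(9/2-w)}8\ge\frac{23}{16}>\frac1{\sqrt3-1}.$$

Thus $p\ge-c\sigma^2(1-\vartheta)$, and consequently $\Lambda p\le p+(1-\Lambda)c\sigma^2(1-\vartheta)$. By (6) and (8),

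$$K<\frac{\mathbb E[\Lambda p]}{c\sigma^2}\le w+(1-\ell)(1-\vartheta)=\vartheta\sqrt3+(1-\vartheta)(2-\ell).$$

This contradicts (5) as well. ■

### A.4 Proof of Corollary 8

Let $A=\gamma(Q-\lambda_1I)$.

For part 1, write $y=\operatorname{sign}(h)$, $\mu=\mu(h)$, $L=\|h\|_1$, $\ell=\mu L$ and $N=n-L^2$. Note that $\delta\ge2/\mu\ge2\sqrt n$. Write $h=v\cos\theta+w\sin\theta$ with a unit vector $w\perp v$, and put $\delta'=w^\top Aw\ge\delta$. Lemma 5 with $u=-v\sin\theta+w\cos\theta$ gives

$$\delta'\sin2\theta=2y^\top u,\qquad\delta'\cos2\theta\ge-L.$$

By Bessel's inequality, $(y^\top u)^2\le N$. Hence $(\delta'\cos2\theta)^2\ge\delta'^2-4N\ge4L^2$. The negative root is excluded, so $\delta'\cos2\theta\ge\sqrt{\delta'^2-4N}$. Since $t-\sqrt{t^2-4N}$ is nonincreasing in $t$,

$$2h^\top Ah=\delta'(1-\cos2\theta)\le\delta-\sqrt{\delta^2-4N}.$$

Every unit vector $u'\perp h$ satisfies $u'^\top Au'+h^\top Ah\ge\delta$, because $A\succeq\delta(I-vv^\top)$. Thus $\kappa(h)\ge\sqrt{\delta^2-4N}$. Using $n\mu^2\le\ell$, we obtain

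$$(\kappa(h)\mu)^2\ge4(1-\ell+\ell^2)=3+(2\ell-1)^2=(2-\ell)^2+3\ell^2.$$

So (4) holds.

For part 2, let $y=\operatorname{sign}(v)$, $P=I-vv^\top$ and $\rho=\|Py\|=\sqrt{n-\|v\|_1^2}$. Since $v^\top y>0$, there is $\eta<0$ such that $h=(A-\eta I)^{-1}y$ is a unit vector. By (2), it minimizes $F_y$.

We have $v^\top h=\cos\theta>0$, where $\sin\theta=\|Ph\|\le\rho/\delta$. Write $|v_i|=\sin\phi_i$ with $\theta<\phi_i\le\pi/2$. Since $\|Pe_i\|=\cos\phi_i$,

$$y_ih_i\ge\cos\theta\sin\phi_i-\sin\theta\cos\phi_i=\sin(\phi_i-\theta)\ge\sin\phi_i-\sin\theta\ge2/\delta.$$

So $h$ is a local minimum of (1) with sign $y$, and part 1 applies. ■

### A.5 Proof of Proposition 9

For item 1, take $u=\mathbf 1/\sqrt n$, $Q=2I-uu^\top$ and $\gamma=b\sqrt n$, where $\max\{1,\sqrt3-\varepsilon\}<b<\sqrt3$. The global minimum $h=u$ has $\kappa(h)\mu(h)=b$ and $\mu(h)\|h\|_1=1$. Lemma 12 below, with $E=0$, gives inequivalent local minima for large $n$.

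For item 2, take $n=2$ and $\alpha\in(0,1)$. Let $h(t)=(\cos(t/\gamma),\sin(t/\gamma))^\top$ and $Q=2I-h(\alpha)h(\alpha)^\top$, so that $\delta=\gamma$. As $\gamma\to\infty$, uniformly for bounded $t$,

$$\gamma\big(F(h(t))-\gamma+2\big)\to(t-\alpha)^2-2|t|.$$

The limit has strict local minima at $\alpha+1>0$ and $\alpha-1<0$. For large $\gamma$, there are therefore inequivalent local minima $h(t_\pm)$ with $t_\pm\to\alpha\pm1$. At $h(t_+)$, we have $\kappa=\gamma\cos(2(t_+-\alpha)/\gamma)$, so both $\kappa\mu$ and $\delta\mu$ tend to $1+\alpha$. It remains to choose $\alpha$ close to $1$. ■

### A.6 Proof of Theorem 10

Let $r=\gamma^{-2}$ and $\psi_y(r)=\gamma^{-1}\min F_y$. Since $F=\min_yF_y$ and global minima have no zero entries, their signs are exactly the minimizers of $y\mapsto\psi_y(r)$. If $y,y'$ are cospectral, an orthogonal matrix commuting with $Q$ maps $y$ to $y'$. Hence $\psi_y=\psi_{y'}$, which proves the first claim.

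Let $S_y(\zeta)=y^\top(Q-\zeta I)^{-1}y$. Its derivative increases strictly on $(-\infty,\lambda_1)$, starting from $0$. The limit of $S_y'$ at $\lambda_1$ is infinite unless $y$ is orthogonal to the first eigenspace, in which case it is at least $n/(\lambda_n-\lambda_1)^2$. So for $\gamma\in\Gamma$, the equation $rS_y'(\zeta)=1$ has a unique root $\zeta_y(r)<\lambda_1$, which is smooth and strictly decreasing in $r$. By (2), the minimizer of $F_y$ is $\gamma^{-1}(Q-\zeta_yI)^{-1}y$. It follows that

$$\psi_y=\zeta_y-rS_y(\zeta_y),\qquad\psi_y'=-S_y(\zeta_y),\qquad\zeta_y=\psi_y-r\psi_y'.$$

If $\psi_y=\psi_{y'}$ on an open interval in this range, these identities show that $S_y=S_{y'}$ on an interval. The two rational functions then have equal residues, so $y,y'$ are cospectral.

By the Tarski–Seidenberg theorem, $\{r>0:\psi_y(r)=\psi_{y'}(r)\}$ is semialgebraic, and hence a finite union of points and intervals. Each non-cospectral pair therefore ties at only finitely many $\gamma\in\Gamma$, which proves the second claim. Finally, cospectral vectors have equal values of $y^\top Qy$, so under SI-asymmetry every class is $\{y,-y\}$. ■

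## Appendix B. Proof of Theorem 11

We first prove a deterministic lemma and then verify its assumptions. For vectors, $o(1)$ refers to the Euclidean norm as $n\to\infty$.

### B.1 A Deterministic Lemma

Fix $b>0$. Let $u=\mathbf 1/\sqrt n$ and $M=uu^\top+E$, where $E$ is symmetric and $\|E\|\to0$. Suppose that $\gamma Q+b\sqrt nM$ is a multiple of $I$. Up to an additive constant, $F_y/\sqrt n$ then equals

$$\Phi_y(g):=-b\,g^\top Mg-2y^\top g/\sqrt n.$$

Its critical points on the sphere satisfy

$$tg=bMg+y/\sqrt n,\qquad t=b\,g^\top Mg+y^\top g/\sqrt n.\tag{10}$$

**Lemma 12** *For large $n$, $\Phi_{\mathbf 1}$ has a unique minimizer $h^\circ$. It satisfies $h^\circ=u+o(1)$, and its multiplier $t$ tends to $1+b$. Assume that $(1+b)\sqrt n\min_ih^\circ_i\to\omega>0$. Then the following hold for all large $n$.*

1. *If $b>\sqrt3$ and $\omega>2$, then $\pm h^\circ$ are the only local minima of (1).*
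2. *If $b<\sqrt3$ or $\omega<2$, then (1) has inequivalent local minima.*

We prove the lemma in four steps.

**Step 1.** If $y/\sqrt n=u+o(1)$, then $\Phi_y(g)=-b(u^\top g)^2-2u^\top g+o(1)$ uniformly in $g$. So a minimizer is $u+o(1)$ and has $t\to1+b$. It is unique by (2), since $tI-bM\succ0$. This proves the claims about $h^\circ$. As $\omega>0$, the point $h^\circ$ is a local minimum of (1) with sign $\mathbf 1$.

Now let $y/\sqrt n=u+o(1)$, and let $g=u+o(1)$ be any critical point of $\Phi_y$. Put $D=g-h^\circ$, and let $\Pi$ be the orthogonal projection onto $(g+h^\circ)^\perp$. Then $\Pi D=D$ and $\|\Pi M\Pi\|\to0$. Subtracting the two instances of (10) and applying $\Pi$ gives

$$(1+b)D=\Pi(y-\mathbf 1)/\sqrt n+o(\|D\|).\tag{11}$$

**Step 2.** Let $b>\sqrt3$ and $\omega>2$. Suppose that for infinitely many $n$ there is a local minimum $g\ne\pm h^\circ$. Choose its sign so that $u^\top g\ge0$, and put $y=\operatorname{sign}(g)$. Pass to a subsequence on which $u^\top g$, $u^\top y/\sqrt n$ and the multiplier converge, to $m$, $\rho$ and $t$ respectively. Equations (10) and (3) give

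$$tg=y/\sqrt n+bm\,u+o(1),\qquad t\ge b(1-m^2).\tag{12}$$

Suppose that $\rho<1$. Then $g_i<0$ for a positive fraction of the indices, so (12) forces $bm\le1$. Thus $m^2\le b^{-2}<1/3$, and $t-bm^2\ge b(1-2m^2)>0$. Computing the norm of $tg-bmu$, we get

$$1=(t-bm^2)^2+b^2m^2(1-m^2)\ge b^2(1-3m^2+3m^4)\ge b^2-3+\frac3{b^2}>1.$$

Here we used that $1-3x+3x^2$ decreases on $[0,1/2]$, and that $(b^2-1)(b^2-3)>0$. This contradiction shows that $\rho=1$.

Now (12) gives $g=u+o(1)$, so (11) applies. If $y_i=-1$, then $|D_i|\ge\mu(h^\circ)$. Taking the inner product of (11) with $D\ne0$ yields

$$(1+b+o(1))\|D\|^2=\frac2{\sqrt n}\sum_{i:y_i=-1}|D_i|\le\frac{2\|D\|^2}{\sqrt n\,\mu(h^\circ)}.$$

Hence $\omega\le2$, a contradiction. This proves part 1.

**Step 3.** Let $\omega<2$. Choose $i$ minimizing $h_i^\circ$, put $y=\mathbf 1-2e_i$, and let $g$ minimize $\Phi_y$. Since $\Pi e_i=e_i+o(1)$, Equation (11) gives

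$$(1+b)\sqrt n\,(g-h^\circ)=-2e_i+o(1).$$

So $(1+b)\sqrt n\,g_i\to\omega-2<0$, while all other entries remain positive. Thus $\operatorname{sign}(g)=y$, and $g$ is a local minimum inequivalent to $h^\circ$.

**Step 4.** Let $b<\sqrt3$. Choose $m\in[0,1)$ such that $bm<1$ and

$$t:=bm^2+\sqrt{1-b^2m^2(1-m^2)}>b(1-m^2).$$

If $b<1$, take $m=0$. Otherwise take $m$ slightly below $1/b$, since at $m=1/b$ the inequality reads $2/b>b-1/b$. Put $\rho=(t-b)m$. Direct calculation gives

$$1-\rho^2=t^2(1-m^2)>0,\qquad1+2\rho bm+b^2m^2=t^2.$$

Let $\mathcal Y$ be the set of sign vectors with exactly $\lfloor(1-\rho)n/2\rfloor$ negative entries. For $y\in\mathcal Y$, let $g_y$ be the unit vector in the direction of $y/\sqrt n+bmu$. Uniformly over $\mathcal Y$,

$$u^\top g_y\to m,\qquad tg_y=bMg_y+y/\sqrt n+o(1).$$

For a unit vector $g=g_y+D$, it follows that

$$\Phi_y(g)-\Phi_y(g_y)=t\|D\|^2-b(u^\top D)^2+o(1).$$

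Since $g_y^\top D=-\|D\|^2/2$, we also have $|u^\top D|\le(\sqrt{1-m^2}+o(1))\|D\|+\|D\|^2/2$. Hence there are constants $r_0,c_0>0$ such that

$$\Phi_y(g)-\Phi_y(g_y)\ge c_0\|D\|^2-o(1)\qquad\text{whenever }\|D\|\le r_0.\tag{13}$$

Let $(y,g)$ minimize $\Phi_y(g)$ jointly over $y\in\mathcal Y$ and unit vectors $g$ with $\|g-g_y\|\le r_0$. By (13), $g=g_y+o(1)$. So $g$ is a local minimum of $\Phi_y$, with a multiplier $t_n\to t$. It remains to show that $\operatorname{sign}(g)=y$.

Take any $i,j$ with $y_i=-1$ and $y_j=+1$, and put $\Delta=g_j-g_i$. Let $y'$ be $y$ with these two entries exchanged. The pair $(y',g)$ is admissible for large $n$, so

$$0\le\Phi_{y'}(g)-\Phi_y(g)=4\Delta/\sqrt n.$$

If $\Delta=0$, then $(y',g)$ is also a minimizer, and (10) holds for both $y$ and $y'$. The nonzero vector $y'-y$ would then be both parallel and orthogonal to $g$. Hence $\Delta>0$.

Next exchange the same entries of $g$, obtaining $g'=g+\Delta(e_i-e_j)$. The pair $(y',g')$ is admissible. Using (10) and $u^\top(g'-g)=0$,

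$$0\le\Phi_{y'}(g')-\Phi_y(g)\le2(t_n+b\|E\|)\Delta^2-4\Delta/\sqrt n.$$

Therefore, uniformly over all such pairs $i,j$,

$$\sqrt n\,(g_j-g_i)\ge2/t-o(1).\tag{14}$$

Both sign groups contain a positive fraction of the indices, and $g=g_y+o(1)$. So the averages of $\sqrt n\,g_k$ over the positive and negative groups tend to $(bm+1)/t$ and $(bm-1)/t$. Averaging (14) over $j$, and separately over $i$, gives

$$\max_{i:y_i=-1}\sqrt n\,g_i\le\frac{bm-1}t+o(1)<0,\qquad\min_{j:y_j=+1}\sqrt n\,g_j\ge\frac{bm+1}t-o(1)>0.$$

Thus $g$ is a local minimum of (1) inequivalent to $h^\circ$. ■

### B.2 The Gaussian Model

By changing signs of samples, assume that $z=\mathbf 1$. Then $X=\mathbf 1a^\top+G$ for a standard Gaussian matrix $G$. Put

$$M=\frac{XX^\top-dI}{n\|a\|^2},\qquad E=M-uu^\top=\frac{\mathbf 1(Ga)^\top+(Ga)\mathbf 1^\top+GG^\top-dI}{n\|a\|^2}.$$

Then $\gamma Q+b\sqrt nM$ is a multiple of $I$.

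The singular values of an $N\times k$ standard Gaussian matrix with $N\ge k$ lie within $\sqrt k+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Applying this to $G$ or $G^\top$ gives $\|GG^\top-dI\|=O_P(\sqrt{nd}+n)$. Also, $\|Ga\|=O_P(\sqrt n\|a\|)$. Hence $\|E\|=O_P(R_n^{-1/2})=o_P(1)$.

Let $P=I-uu^\top$. We have

$$PEu=\frac{PG\,(X^\top u)}{n\|a\|^2},$$

where $X^\top u\sim N(\sqrt n\,a,I_d)$ is independent of $PG$. The squared norm of the numerator is thus $\|X^\top u\|^2$ times an independent $\chi^2_{n-1}$ variable. Chebyshev's inequality gives

$$\|PEu\|^2=(1+o_P(1))\frac{n(n\|a\|^2+d)}{n^2\|a\|^4}=\frac{1+o_P(1)}{R_n}.$$

Let $w=Ph^\circ$. Projecting (10) gives $tw=b(u^\top h^\circ)PEu+bPEw$. By the first claims of Lemma 12,

$$\|w\|=(1+o_P(1))\frac b{1+b}R_n^{-1/2}.$$

The law of $X$ is invariant under $X\mapsto OX$ for every orthogonal matrix $O$ fixing $u$. This map preserves the event that $h^\circ$ is unique, and it sends $w$ to $Ow$. On that event, the direction of $w$ is therefore uniform in $u^\perp$. It has the law of $P\xi/\|P\xi\|$ for a standard Gaussian vector $\xi\in\mathbb R^n$, and the smallest entry of this unit vector is $-(1+o_P(1))\sqrt{2\ln n/n}$. Consequently, in probability,

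$$(1+b)\sqrt n\min_ih_i^\circ\ \to\ \omega=1+b(1-\tau)>0.$$

Every subsequence has a further subsequence along which this limit and $\|E\|\to0$ hold almost surely. So the conclusions of Lemma 12 hold with probability tending to one. Since $\omega-2$ has the sign of $b-1/(1-\tau)$, the theorem follows. ■

## References

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

R. El-Yaniv, D. Pechyony, and V. Vapnik. Large margin vs. large volume in transductive learning. *Machine Learning*, 72(3):173–188, 2008.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670, 2023.

M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49(5):2506–2530, 2021.

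J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4(1):159–176, 1994.

A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801, 2025.

A. D. McRae, P. Abdalla, A. S. Bandeira, and N. Boumal. Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407, 2024.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50(4):2096–2126, 2022.

G. Niu, B. Dai, L. Shang, and M. Sugiyama. Maximum volume clustering. In *Proceedings of 14th International Conference on Artificial Intelligence and Statistics (AISTATS)*, pages 561–569, 2011.

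G. Niu, B. Dai, L. Shang, and M. Sugiyama. Maximum volume clustering: A new discriminative clustering approach. *Journal of Machine Learning Research*, 14:2641–2687, 2013.

F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer-Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103, 2024.

H. Zhang, A. Milzarek, Z. Wen, and W. Yin. On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint. arXiv:1908.00745, 2019.
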